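# BOUNDED MEMORY WHEN THE RATE OF CHANGE IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

JANUARY 2027

ABSTRACT: A decision maker with finitely many memory states tracks a symmetric two-state Markov chain from binary signals of known accuracy. Monte and Said (2014) found that the best two-state memory does not depend on the chain's switching rate $\alpha$. We determine how far this robustness extends. For $0\le m\le n$, the least worst-case ratio between the error rate of a single $(n+m)$-state memory and that of the best $n$-state memory tailored to $\alpha$ has order $(n/(m+\log n))^2$. Coming within a factor $1+\varepsilon$ of the Bayesian error at all rates between $\alpha_0$ and a small fixed bound takes asymptotically $\frac{3}{2\varepsilon}\log_r(1/\alpha_0)$ states, as $\alpha_0\to0$ and then $\varepsilon\to0$, where $r$ is the likelihood ratio of a signal. In the same limit, symmetric memories need one third more states. The lower bounds allow arbitrary randomized, time-invariant transition rules.

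KEYWORDS: Bounded memory, Hidden Markov model, Robust decision making, Symmetry.

JEL CLASSIFICATION: C61, D81, D83.

## 1. INTRODUCTION

This paper asks what a decision maker with bounded memory loses by not knowing how quickly her environment changes. We work in the model of Monte and Said (2014). A binary state of the world switches with probability $\alpha$ in each period, and the decision maker tries to match it using noisy signals and finitely many memory states.

Think of a retailer that gives all of its stores the same rule for deciding whether to stock a product. Demand turns over within weeks in some towns and within decades in others. A rule that reacts to a few bad days will raise needless alarms in the stable towns, and a patient rule will lag in the volatile ones. How much better could the retailer do with a separate rule for each town? How large must a common rule be to close the gap?

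With two memory states there is no gap: Theorem 2 of Monte and Said selects the same rule at every $\alpha$. Their optimal three-state rule does depend on $\alpha$. This leaves open whether some $n$-state rule is always *approximately* optimal.

Our first result shows that no rule is, when performance is measured by the ratio of error rates. Fix the accuracy of the signals. Every $n$-state memory errs, at some $\alpha$, at least a constant times $(n/\log n)^2$ as often as the best $n$-state memory for that $\alpha$. This order is attained. If the common rule may use $m\le n$ spare states, the exact order becomes $(n/(m+\log n))^2$. A bounded ratio therefore requires a number of spare states proportional to $n$.

Our second result concerns ratios close to one in slowly changing worlds. Let $r$ be the likelihood ratio of a signal. If $\alpha$ is known and small, about $2\log_r(1/\alpha)$ states suffice to approach the Bayesian error. Suppose instead that $\alpha$ may lie anywhere between $\alpha_0$ and a small fixed bound. As $\alpha_0\to0$ and then $\varepsilon\to0$, a guarantee of $1+\varepsilon$ times the Bayesian error takes asymptotically $\frac3{2\varepsilon}\log_r(1/\alpha_0)$ states. For symmetric memories, to which Monte and Said restrict attention, the constant $3/2$ becomes $2$. Symmetry thus has a first-order cost, although the problem is symmetric.

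Both lower bounds come from one inequality. Hellman and Cover (1970) showed that the number of states limits the confidence a memory can reach. We show that it also limits the *sum* of the confidences of different parts of the memory. We then show that the parts serving different switching rates must be counted separately.

Earlier analyses of bounded memory in a changing world, including Halpern, Pass, and Seeman (2012) and Chatterjee, Guryev, and Hu (2022), let the automaton depend on the environment.[^1] Unknown switching rates have been studied in universal coding, without a fixed bound on the number of states (Willems, 1996; Koolen and de Rooij, 2013). Our constructions borrow from that literature the idea of trusting a regime more as it ages, and their components are versions of the cumulative-sum test of Page (1954). The use of spanning trees in finite-memory lower bounds goes back to Leighton and Rivest (1986). We know of no earlier determination of the memory cost of an unknown switching rate.

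[^1]: For unchanging worlds, see Wilson (2014) and the survey by Berg, Ordentlich, and Shayevitz (2023).

## 2. MODEL

The state of the world $\omega_t\in\{H,L\}$ is initially uniform and switches with probability $\alpha\in(0,\frac12)$ in each period. Signals are conditionally independent, and the period-$t$ signal equals $\omega_t$ with probability $\gamma\in(\frac12,1)$. We fix $\gamma$ and write
$$r:=\frac{\gamma}{1-\gamma},\qquad \sigma:=2\gamma-1,\qquad k:=\log(1/\alpha).$$
**All logarithms are to base $r$.** The positive constants $c$ and $C$ depend only on $\gamma$ and may change from line to line.

DEFINITION. *A* memory system $M$ *consists of a finite set $W$ of states, an initial distribution, stochastic matrices $\varphi^H,\varphi^L$ on $W$, and an action rule $a:W\to\{h,l\}$. It is* symmetric *if some involution $w\mapsto\bar w$ preserves the initial distribution and exchanges $\varphi^H$ with $\varphi^L$. It is* monotone *if $W$ can be ordered so that high signals never move the memory down and low signals never move it up.*

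In each period the world moves, the signal arrives, the memory is updated by the corresponding matrix, and the action is taken.[^2] The *error rate* $e(M,\alpha)$ is the expected long-run fraction of periods in which the action fails to match the world. The payoff is $\gamma-\sigma e(M,\alpha)$.

[^2]: This is the timing of Equation (3) in Monte and Said. Acting before the signal turns an error rate $e$ into $\alpha+(1-2\alpha)e$.

Let $e_n(\alpha)$ be the infimum of the error rate over systems with at most $n$ states. Let $e_\infty(\alpha)$ be the error rate of an unconstrained Bayesian who knows $\alpha$. The price of not knowing $\alpha$ is
$$R(n,N):=\inf_{M:\,|W|\le N}\ \sup_{0<\alpha<1/2}\frac{e(M,\alpha)}{e_n(\alpha)}.$$

Put $K_p:=p\varphi^H+(1-p)\varphi^L$ for $p\in(0,1)$. Let $\Pr^p_w$ be the law of the Markov chain $K_p$ started at $w$. We abbreviate $p=\gamma$ by $H$ and $p=1-\gamma$ by $L$. A system is *irreducible* if $K_p$ is irreducible, a property that does not depend on $p$.

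Each of our lower bounds uses finitely many values of $\alpha$, so it suffices to prove it for irreducible systems. To see this, redraw the memory from its initial distribution with a small probability before each update, and discard the transient states. The new system is irreducible, and it is symmetric if the old one was. Its error rate is an Abel mean of the old system's error probabilities. It therefore tends to the old error rate as the redrawing probability vanishes.

For an irreducible system, let $P$ and $Q$ be the stationary distributions of the memory conditional on $\omega_t=H$ and $\omega_t=L$. They are strictly positive and satisfy
$$P=\big((1-\alpha)P+\alpha Q\big)K_H,\qquad Q=\big((1-\alpha)Q+\alpha P\big)K_L.\tag{1}$$
With $S=a^{-1}(h)$, the error rate is $\frac12(P(S^c)+Q(S))$.

We use two classical benchmarks.

LEMMA 1. *As $\alpha\to0$, $e_\infty(\alpha)=(1+o(1))\alpha k/\sigma$. For all $n$ and $\alpha$,*
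$$e_n(\alpha)\ge\max\Big\{c\,\alpha k,\ \frac1{1+r^{n-1}}\Big\}.$$

PROOF. The first statement is the theorem of Khasminskii and Zeitouni (1996), specialized to our signals, whose Kullback–Leibler divergence is $\sigma\ln r$. Every Bayesian posterior gives each state of the world probability at least $\alpha(1-\gamma)$. Together these facts give $e_n(\alpha)\ge e_\infty(\alpha)\ge c\alpha k$ for all $\alpha$.

The other bound is that of Hellman and Cover, and it carries over to a changing world as follows. Let $Z:=(1-2\alpha)I+\alpha\mathbf 1(P+Q)$. By (1), $P$ and $Q$ are stationary for $ZK_H$ and $ZK_L$, whose corresponding entries differ by a factor of at most $r$. By the Markov chain tree theorem, stationary probabilities are proportional to sums of products of $|W|-1$ entries. Hence
$$P(S)Q(S^c)\le r^{2(n-1)}P(S^c)Q(S).$$
If $e$ is the error rate, this yields $1-2e\le(r^{2(n-1)}-1)e^2$, or $1-e\le r^{n-1}e$. □

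Following the last signal has error rate $1-\gamma=1/(1+r)$ at every $\alpha$. Thus $R(2,2)=1$.

## 3. ONE MEMORY FOR ALL ENVIRONMENTS

Fix an irreducible system. For $w\notin A$, define the *escape probability*
$$x_p(w,A):=\Pr\nolimits^p_w(\text{the memory reaches }A\text{ before it next visits }w).$$
It is increasing and subadditive in $A$. Let $S$ be any proper subset of $W$, and let $\tau$ be the time of first exit from $S$. Decomposing according to the last visit to $w$ gives
$$\Pr\nolimits_w^p(\tau\le T)\le T\,x_p(w,S^c)\qquad(w\in S).\tag{2}$$

A state that expresses confidence in $H$ should be hard to escape under $H$ and easy to escape under $L$. The next lemma shows that all such states draw on a common budget.

LEMMA 2. *Let $w_1,\dots,w_J$ be distinct elements of $S$, and put $A_j:=S^c\cup\{w_1,\dots,w_{j-1}\}$. If the log-odds of $p$ and $p'$ differ by $\theta\ge0$, then*
$$\prod_{j=1}^Jx_{p'}(w_j,A_j)\le r^{\theta|S|}\prod_{j=1}^Jx_p(w_j,A_j).$$

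PROOF. For $B\subseteq S$, let $\Delta_p(B)$ be the principal minor of $I-K_p$ indexed by $B$, with $\Delta_p(\emptyset)=1$. Starting at $w\in B$, the expected number of visits to $w$ before leaving $B$ is $1/x_p(w,B^c)$. By Cramer's rule it also equals $\Delta_p(B\setminus\{w\})/\Delta_p(B)$. The product therefore telescopes:[^3]
$$\prod_jx_p(w_j,A_j)=\frac{\Delta_p(S)}{\Delta_p(S\setminus\{w_1,\dots,w_J\})}.$$

The matrix-tree theorem (Chaiken, 1982) states that $\Delta_p(B)=\sum_g\prod_{w\in B}K_p(w,g(w))$, where $g$ ranges over the maps $B\to W$ without cycles or fixed points. So $\Delta_p(B)$ is a homogeneous polynomial of degree $|B|$ in $(p,1-p)$ with nonnegative coefficients.

Let $\lambda\le1\le\Lambda$ be the numbers $p'/p$ and $(1-p')/(1-p)$ in increasing order, so that $\Lambda/\lambda=r^\theta$. Replacing $p$ by $p'$ multiplies the numerator above by at most $\Lambda^{|S|}$ and the denominator by at least $\lambda^{|S|}$. □

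[^3]: This identity is familiar from the theory of loop-erased walks; see Lawler (1999).

Escape probabilities do not depend on $\alpha$. They can therefore link the behavior of one system in different environments.

LEMMA 3. *Let $P,Q$ correspond to the rate $\alpha$, and let $P'$ correspond to a rate $\alpha'\le\alpha$.*

(a) *If $w\notin A$, then $P(w)\,x_H(w,A)\le P(A)+\alpha$.*

(b) *If $P'(w)\le\frac12P(w)P'(u)$, then $w\ne u$ and $x_H(w,u)\le\dfrac{4\alpha}{P(w)P'(u)}$.*

(c) *For every integer $T\ge1$, $\ Q(S)\ge\alpha T(1-\alpha T)\sum_{w\in S}P(w)\Pr^L_w(\tau>T)$.*

PROOF. Let $g(y)$ be the probability under $\Pr^H_y$ of reaching $A$ before $w$, counting time zero. By (1),
$$|P(g-K_Hg)|=\alpha|(Q-P)K_Hg|\le\alpha.$$
The function $g-K_Hg$ equals $-x_H(w,A)$ at $w$, lies in $[0,1]$ on $A$, and vanishes elsewhere. This proves (a).

When $A=\{u\}$, the value of this function at $u$ is $x_H(u,w)$. Hence
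$$|P(w)x_H(w,u)-P(u)x_H(u,w)|\le\alpha,$$
and the same holds for $P'$. The hypothesis of (b) rules out $w=u$. Using $P(u)\le1$, we obtain
$$P'(w)x_H(w,u)\ge P'(u)x_H(u,w)-\alpha\ge P'(u)P(w)x_H(w,u)-2\alpha,$$
which proves (b).

Finally, iterating (1) gives $Q=\sum_{t\ge1}\alpha(1-\alpha)^{t-1}PK_L^t$. Keeping the first $T$ terms proves (c). □

Our upper bounds use systems that become more patient the longer an action has survived.

DEFINITION. *A* ladder system *has a high side $S$, where it plays $h$, and a low side, where it plays $l$. The high side consists of ladders $j=1,\dots,J$, and ladder $j$ has rungs $1,\dots,\ell_j$.*

- *A high signal moves the memory up one rung, unless it is at the top. At the top of ladder $j<J$, a high signal promotes it to the top of ladder $j+1$ with probability $\eta_j:=\ell_j^2r^{-\ell_j}$.*
- *A low signal moves it down one rung with probability $r^{\delta_j-1}$. Here $\delta_j=1$ for $j<J$, and $\delta_J\in(0,1]$.*
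- *A step down from rung 1 of any ladder leads to rung 1 of the first ladder on the other side.*

*In all other cases the memory stays put. The low side is built in the same way, with its own parameters and with the signals exchanged.*

Under $L$, the downward drift on ladder $j$ is $v_j:=(1-\gamma)(r^{\delta_j}-1)$, which equals $\sigma$ when $\delta_j=1$. Put $D_j:=\ell_j/v_j$. Fix an integer $\ell_*\ge2$ such that $2\ell^3\le\sigma r^{\ell/2}$ for all $\ell\ge\ell_*$. We require on each side that
$$\ell_*\le\ell_1<\dots<\ell_J\qquad\text{and}\qquad D_{j+1}\le r^{\ell_j/2}\quad(j<J).\tag{3}$$
Let $f$ be the larger of the two sides' values of $r^{-(2-\delta_J)\ell_J}$.

Ladder systems are irreducible. They are also monotone, as one sees by listing the high side ladder by ladder, above the low side in reverse order. With identical sides and a uniform initial distribution they are symmetric.

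LEMMA 4. *In a ladder system satisfying (3), for every $\alpha$ and every $i\le J$,*
$$Q(S)\le\alpha D_i+4\sum_{j=i}^{J-1}\eta_jD_{j+1}\exp(4\alpha D_{j+1})+\frac{C(\alpha+f)}{v_1}.$$
*The same bound, with the low side's parameters, holds for $P(S^c)$.*

PROOF. See the appendix. □

Two cases with one ladder per side will be useful. Taking $\ell_1=\lceil k\rceil$ and $\delta_1=1$ gives
$$e_n(\alpha)\le\alpha k/\sigma+C\alpha\qquad\text{whenever }\ell_*\le\lceil k\rceil\le n/2.\tag{4}$$
For large $n$, taking $\ell_1=\lfloor n/2\rfloor$ and $\delta_1=(\log n)/n$ gives a system $M_n$ with at most $n$ states and
$$e(M_n,\alpha)\le C\alpha\frac{n^2}{\log n}+Cn^{3/2}r^{-n}\qquad\text{for all }\alpha.\tag{5}$$

THEOREM 1. *For all $n\ge2$ and $0\le m\le n$,*
$$c\left(\frac n{m+\log n}\right)^2\le R(n,n+m)\le C\left(\frac n{m+\log n}\right)^2.$$
*The upper bound is achieved by a symmetric, monotone, irreducible system.*

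PROOF. Two states attain the Bayesian error when $\alpha\ge\gamma(1-\gamma)$ (Monte and Said, Theorem 1), so $R\ge1$. By Lemma 1, following the last signal has ratio at most $1+r^{n-1}$. We may therefore assume that $n$ is large.

*Upper bound.* Let $C_1$ be a large constant. If $m<C_1\log n$, use $M_n$. For $\alpha\ge1/n$ its ratio is at most $Cn$, because $e_n(\alpha)\ge c\alpha$. For $\alpha<1/n$ we have $k\ge\log n$, so (5) and Lemma 1 bound its ratio by $C(n/\log n)^2$.

If $m\ge C_1\log n$, use identical sides with $\ell_j=2^{j-1}\ell_*$ for $j<J$, where $J$ is chosen so that $m/16<\ell_{J-1}\le m/8$. For the last ladder take
$$\ell_J=\lfloor n/2+m/4\rfloor,\qquad\delta_J=m/(2n).$$
This system has at most $n+m$ states, and $f\le r^{2-n}$. Since $D_J\le Cn^2/m$, condition (3) holds when $C_1$ is large, and
$$D_{j+1}\le C(n/m)^2\ell_j\qquad(j<J).$$

Choose a constant $c_0$ so small that $\alpha\le c_0(m/n)^2$ implies $\exp(4\alpha D_{j+1})\le r^{\ell_j/4}$ for all $j<J$. For larger $\alpha$ the ratio is at most $C/\alpha\le C(n/m)^2$.

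For $\alpha\le c_0(m/n)^2$, let $i$ be the first index below $J$ with $\ell_i\ge5k$, or $i=J$ if there is none. Then $D_i\le C(n/m)^2k$. The sum in Lemma 4 is at most $\sum_{\ell\ge5k}\ell^2r^{-\ell/4}\le C\alpha$. So the error rate is at most $C(n/m)^2\alpha k+Cr^{-n}$, and Lemma 1 gives the bound.

*Lower bound.* Put $s:=m+\log n$, and let $\kappa\ge3$ be a large constant. The constants implicit in $O(\cdot)$ below do not depend on $\kappa$. Since $R\ge1$, we may assume $\kappa s\le n/4$.

We test an irreducible system $M$ with at most $n+m$ states at the two rates
$$\alpha':=r^{-n},\qquad\alpha:=r^{-\kappa s}.$$
If either ratio exceeds $n^2$, we are done. Otherwise, (5) and (4) give
$$e(M,\alpha')\le Cn^4\alpha',\qquad e(M,\alpha)\le Cn^3\alpha.\tag{6}$$
Let $S=a^{-1}(h)$. Both $S$ and $S^c$ are nonempty, since these error rates are below $\frac12$.

*Step 1: the slower environment nearly exhausts the budget.* Apply Lemma 3(c) at $\alpha'$ with $T=n^5$. With (6), it gives $\sum_{w\in S}P'(w)\Pr^L_w(\tau\le n^5)\ge\frac12$. So some $u\in S$ has
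$$P'(u)\Pr\nolimits^L_u(\tau\le n^5)\ge1/(4n).$$
By (2) and Lemma 3(a),
$$x_L(u,S^c)\ge r^{-O(\log n)},\qquad x_H(u,S^c)\le r^{-n+O(\log n)}.\tag{7}$$
Lemma 2, with the single state $u$ and $\theta=2$, gives $2|S|\ge n-O(\log n)$. Exchanging the roles of $H$ and $L$ gives the same bound for $S^c$. Therefore
$$n/4\le|S|\le n/2+O(s).\tag{8}$$

Put $\theta:=\kappa s/|S|\le1$, and let $p$ have log-odds $-1+\theta$. Under $p$, the likelihood ratio of one signal for $L$ against $p$ has second moment at most $1+C\theta^2$. Since $\theta\le4\kappa s/n$, there is a constant $c_1>0$, depending on $\kappa$, such that $T:=\lfloor c_1n^2/s\rfloor$ satisfies
$$T\le n^2,\qquad(1+C\theta^2)^T\le r^s.$$

We claim that every $w\in S$ with $P(w)\ge1/(8n)$ has $\Pr^L_w(\tau\le T)\le\frac12$. Suppose that $w$ is a counterexample. Then $x_L(w,S^c)\ge1/(2n^2)$ by (2).

*Step 2: the state $w$ is also used in the slower environment.* Suppose $P'(w)\le\frac12P(w)P'(u)$. Then $w\neq u$, and Lemma 3(a), Lemma 3(b) and (6) give
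$$x_H(w,S^c\cup\{u\})\le\alpha r^{O(s)}.$$
Apply Lemma 2 to the pair $(u,w)$, comparing $L$ with $H$. By (7) and (8),
$$r^{-O(s)}\le r^{2|S|}\cdot r^{-n+O(s)}\cdot\alpha\le r^{O(s)-\kappa s}.$$
This is false for large $\kappa$. Hence $P'(w)\ge1/(64n^2)$, and Lemma 3(a) at $\alpha'$ gives $x_H(w,S^c)\le r^{-n+O(s)}$.

*Step 3: such a state reacts slowly.* Apply Lemma 2 to $w$ alone, comparing $p$ with $H$:
$$x_p(w,S^c)\le r^{(2-\theta)|S|}x_H(w,S^c)\le r^{O(s)-\kappa s}.$$
By the Cauchy–Schwarz inequality and (2),
$$\tfrac14<\Pr\nolimits^L_w(\tau\le T)^2\le(1+C\theta^2)^T\Pr\nolimits^p_w(\tau\le T)\le r^{O(s)-\kappa s}.$$
This too is false for large $\kappa$, which proves the claim.

The states covered by the claim have $P$-mass at least $\frac12$, and $\alpha T\le\frac12$. Lemma 3(c) therefore gives $e(M,\alpha)\ge\alpha T/16$. By (4), $e_n(\alpha)\le C\alpha\kappa s$. The ratio at $\alpha$ is thus at least $cn^2/s^2$. □

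The proof identifies the source of the loss. To compete in a very stable world, a memory must devote nearly all of its states to resisting false alarms, and it then needs order $n^2/s$ periods to react to a real change. The remaining states can support a quicker procedure, but only one whose false-alarm rate is at least $r^{-O(s)}$. Once the world switches less often than that, the slow procedure has to be used, although a delay of order $s$ would have sufficed.

## 4. NEARLY BAYESIAN MEMORY

Theorem 1 shows that doubling the memory makes the ratio bounded. We now ask what it costs to bring the ratio close to one.

Let $N(\varepsilon,\alpha_0,\bar\alpha)$ be the least number of states of a system with
$$e(M,\alpha)\le(1+\varepsilon)e_\infty(\alpha)\qquad\text{for all }\alpha\in[\alpha_0,\bar\alpha].$$
Let $N^{\rm sym}(\varepsilon,\alpha_0,\bar\alpha)$ be the least number among symmetric systems. By (4) and Lemma 1, a decision maker who knows $\alpha$ meets this target with $2\lceil\log(1/\alpha)\rceil$ states, provided that $\alpha$ is small.

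THEOREM 2. *For every sufficiently small $\varepsilon>0$ there is $\bar\alpha_\varepsilon>0$ with the following property. For each fixed $\bar\alpha\le\bar\alpha_\varepsilon$ and all sufficiently small $\alpha_0$,*
$$\left|\frac{\varepsilon N(\varepsilon,\alpha_0,\bar\alpha)}{\log(1/\alpha_0)}-\frac32\right|\le C\sqrt\varepsilon
\qquad\text{and}\qquad
\left|\frac{\varepsilon N^{\rm sym}(\varepsilon,\alpha_0,\bar\alpha)}{\log(1/\alpha_0)}-2\right|\le C\sqrt\varepsilon.$$
*Both upper bounds are achieved by monotone, irreducible systems.*

PROOF. See the appendix. □

To interpret the constants, regard each side of the memory as a menu of levels of patience. At the rate $\alpha=r^{-k}$, each side must use a level of about $k$ or more. A level $\ell$ costs $\ell/\sigma$ mistakes when the world switches. It also costs about $\ell$ states, and Lemma 2 shows that these costs add up across levels in any nearly Bayesian system.

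A symmetric system has the same menu on both sides. When $k$ just exceeds one level, both sides move to the next, so consecutive levels can differ by a factor of at most $1+\varepsilon$. An asymmetric system can instead assign the levels $1,q,q^2,\dots$ alternately to its two sides. Their overshoots then peak in different environments, and their average is at most $(q+q^2)/2$. This permits $q\approx1+2\varepsilon/3$, with each level stored once rather than twice.

## 5. CONCLUSION

The optimal two-state memory needs no knowledge of how fast the world changes. For $n$ states, the lack of that knowledge multiplies the error rate by order $(n/\log n)^2$ in the worst case. Additional states reduce this loss at a rate that we have determined up to constants, and with a sharp constant in the nearly Bayesian limit. Monotonicity and irreducibility cost nothing at these levels of precision. Symmetry does not change the order of the first result, but it raises the memory requirement in the second by a third.

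Our results concern ratios of error rates, and the lower bounds arise in persistent environments where the error rates themselves are small. We have not determined the least worst-case *difference* in payoffs. We have also taken the accuracy of the signals as known.

## APPENDIX

PROOF OF LEMMA 4. A *spell* is a maximal run of periods with the same state of the world. Rates below are long-run frequencies per period. Spells of each type begin at rate $\alpha/2$.

*Descent.* Under $\Pr^L$, the rung falls by at least $v_j$ per period in expectation while the memory is on ladder $j$. From rung $y$, the memory therefore leaves that ladder after at most $y/v_j$ periods on average. It leaves by promotion with probability at most $\eta_jD_j$. By (3) and the choice of $\ell_*$,
$$\eta_jD_j(D_{j+1}+1)\le2\ell_j^3r^{-\ell_j/2}/\sigma\le1\qquad(j<J).$$
Backward induction on $j$ shows that the expected exit time from $S$, starting on rung $y$ of ladder $j$, is at most $y/v_j+1$.

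*False alarms.* A false alarm is an exit from $S$ during an $H$-spell. Under $\Pr^H$, the ratio of downward to upward probabilities on ladder $j$ is $\rho_j:=r^{\delta_j-2}\le1/r$. The gambler's-ruin formula gives two bounds:

- From any rung, the memory reaches the top before falling off with probability at least $1-1/r$.
- From the top, it falls off before its next visit to a top rung with probability at most $\gamma\rho_j^{\ell_j}$.

For $j<J$, each period at the top brings promotion with probability $\gamma\eta_j$. From the top, promotion therefore precedes a fall with probability at least $1/(1+\ell_j^{-2})$. Call the top of ladder $J$ the *summit*. From anywhere in $S$, the summit is reached before $S^c$ with probability at least
$$c_2:=(1-1/r)\prod_{\ell\ge1}(1+\ell^{-2})^{-1}>0.$$

An *attempt* starts when an $H$-spell begins with the memory in $S$, or when the memory enters $S$ during an $H$-spell. It ends with a false alarm or with the end of the spell. If false alarms occur at rate $F$, attempts occur at rate at most $\alpha/2+F$. Each attempt ends in a false alarm without visiting the summit with probability at most $1-c_2$. False alarms that end the other attempts occur at rate at most $f$. So
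$$F\le(1-c_2)(\alpha/2+F)+f,$$
and $F\le(\alpha+f)/c_2$. The same bound holds on the low side.

*Use of long ladders.* Let $P_j$ be the $P$-mass of ladder $j$. Suppose an $L$-spell begins while the memory is on ladder $j+1$. The spell lasts at least $\lceil2D_{j+1}\rceil$ periods with probability at least $\exp(-4\alpha D_{j+1})$. In that case, Markov's inequality shows that the memory leaves the ladder during the spell with probability at least $\frac12$.

On average, therefore, at most $2\exp(4\alpha D_{j+1})$ such spells begin during one stay on the ladder. Stays begin at rate at most $\eta_j$, and such spells begin at rate $\alpha P_{j+1}/2$. Hence
$$\alpha P_{j+1}\le4\eta_j\exp(4\alpha D_{j+1}).\tag{9}$$

*Counting mistakes.* Periods in which the world is $L$ and the memory is in $S$ have frequency $Q(S)/2$. Each run of such periods starts with a switch of the world or with a false alarm from the low side. Thus
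$$\frac{Q(S)}2\le\frac\alpha2\sum_jP_j(D_j+1)+\frac{\alpha+f}{c_2}\left(\frac1{v_1}+1\right).$$
Use $D_j\le D_i$ for the ladders $j\le i$, and (9) for the others. □

PROOF OF THEOREM 2. Put $k_0:=\log(1/\alpha_0)$.

*Upper bounds.* Choose $q>1$ with $(q+q^2)/2=1+\varepsilon-\varepsilon^2$, so that $q-1=2\varepsilon/3+O(\varepsilon^2)$. Assign the lengths $\lceil\beta q^i\rceil$, $i=0,1,\dots$, alternately to the two sides, with every $\delta_j=1$. For large $\beta=\beta(\varepsilon)$, condition (3) holds. Stop when each side has a ladder of length at least $k_0+\sqrt{k_0}$. As $k_0\to\infty$, the number of states is at most
$$\left(\frac{q^3}{q-1}+o(1)\right)k_0\le\left(\frac32+C\varepsilon\right)\frac{k_0}\varepsilon.$$

Given $\alpha\ge\alpha_0$, apply Lemma 4 on each side to the first ladder of length at least $k+\sqrt k$. We have $f\le\alpha$. As $\alpha\to0$, uniformly in $\alpha_0\le\alpha$, the two chosen lengths add up to at most $(q+q^2+o(1))k$, and the sum in the lemma is at most
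$$C\sum_{\ell\ge k+\sqrt k}\ell^3r^{-\ell}\exp(C\alpha\ell)=o(\alpha).$$
So the error rate is at most $(1+\varepsilon-\varepsilon^2+o(1))\alpha k/\sigma$. By Lemma 1, this meets the target for all $\alpha\ge\alpha_0$ below some $\bar\alpha_\varepsilon$.

For a symmetric system, take $q=1+\varepsilon-\varepsilon^2$ and give every length to both sides. The same argument applies, and the number of states is at most $(2+C\varepsilon)k_0/\varepsilon$.

*Lower bounds.* Fix $\varepsilon$ and $\bar\alpha$, and let $k_0\to\infty$. We use only the rates $\alpha=r^{-k}$ with integer $k\in[\varepsilon k_0,k_0]$, and all asymptotic estimates are uniform over these rates. Write $P_k,Q_k$ for the corresponding stationary distributions.

We may assume that $|W|\le3k_0/\varepsilon$. By the reduction in Section 2 and Lemma 1, we may also assume that the system is irreducible, with error rate at most $(1+\varepsilon+o(1))\alpha k/\sigma$. Let $S=a^{-1}(h)$, and define
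$$d(k):=\sigma Q_k(S)/\alpha,\qquad d'(k):=\sigma P_k(S^c)/\alpha.$$
Then
$$d(k)+d'(k)\le2(1+\varepsilon+o(1))k.\tag{10}$$

*Step 1: a representative state for each rate.* Put $T:=\lceil d(k)/\sigma\rceil+1=O(k_0)$. Lemma 3(c) gives
$$\sum_{w\in S}P_k(w)\Pr\nolimits^L_w(\tau>T)\le\frac{1-1/T}{1-\alpha T}.$$
Both $\alpha T$ and $P_k(S^c)$ are exponentially small in $k_0$. Hence some $w(k)\in S$ satisfies
$$P_k(w(k))\,\Pr\nolimits^L_{w(k)}(\tau\le T)\ge\frac1{2|W|T}\ge k_0^{-3}.\tag{11}$$
Lemma 3(a) then gives
$$x_H(w(k),S^c)\le r^{-k+o(k_0)}.\tag{12}$$

For fixed $p$, let
$$I(p):=(1-\gamma)\log\frac{1-\gamma}p+\gamma\log\frac\gamma{1-p}.$$
Under $L$, Hoeffding's inequality puts the number of high signals among the first $T$ within $k_0^{2/3}$ of $(1-\gamma)T$, except with probability $o(k_0^{-3})$. On such signal sequences, the likelihood ratio of $p$ against $L$ is $r^{-TI(p)+o(k_0)}$. By (11) and (2),
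$$x_p(w(k),S^c)\ge r^{-d(k)I(p)/\sigma-o(k_0)}.\tag{13}$$

Since $I(\gamma)=\sigma$, comparing (12) with (13) shows that $d(k)\ge k-o(k_0)$. The same holds for $d'$. With (10), this gives
$$k-o(k_0)\le d(k),\,d'(k)\le(1+3\varepsilon)k.\tag{14}$$

*Step 2: a menu of levels.* Put $b_0:=\lceil\varepsilon k_0\rceil$. Given $b_{j-1}\le k_0$, let $k_j$ minimize $d$ over the integers in $[b_{j-1},k_0]$, and set
$$b_j:=\lceil d(k_j)+\varepsilon^3k_0\rceil,\qquad w_j:=w(k_j).$$
By (14), $b_j\ge k_j+\varepsilon^3k_0/2$. So the process stops at some $b_J>k_0$, with $J$ bounded in terms of $\varepsilon$. By construction and (14),
$$b_j\le(1+5\varepsilon)k_j,\qquad\text{and}\qquad b_j\le d(k)+2\varepsilon^2k\ \text{ for all integers }k\in[b_{j-1},k_0].\tag{15}$$

*Step 3: every level must be paid for.* Let $1\le j<i\le J$, so that $k_i\ge b_j>k_j$. Lemma 3(a) at the rate $r^{-k_i}$, together with (13) for $p=\gamma$, gives
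$$P_{k_i}(w_j)\le r^{-k_i+d(k_j)+o(k_0)}\le r^{-\varepsilon^3k_0+o(k_0)}.$$
By (11), this is less than $\frac12P_{k_j}(w_j)P_{k_i}(w_i)$. Lemma 3(b) shows that $w_j\ne w_i$ and $x_H(w_j,w_i)\le r^{-k_j+o(k_0)}$. Adding these bounds to (12), we obtain
$$x_H\big(w_j,\ S^c\cup\{w_{j+1},\dots,w_J\}\big)\le r^{-k_j+o(k_0)}.$$

Let $\theta:=\sqrt\varepsilon$, and let $p$ have log-odds $1-\theta$. Apply Lemma 2 to $w_J,\dots,w_1$ in that order, comparing $p$ with $H$. Bounding the escape probabilities under $p$ from below by (13) gives
$$\theta|S|\ge\sum_{j=1}^J\big(k_j-d(k_j)I(p)/\sigma\big)-o(k_0).$$
The derivative of $I$ with respect to the log-odds is $p-(1-\gamma)$, which equals $\sigma$ at $p=\gamma$. So $I(p)/\sigma\le1-\theta+C\theta^2$. With (14) and (15), it follows that
$$|S|\ge(1-C\sqrt\varepsilon)\sum_{j=1}^Jb_j.\tag{16}$$
Exchanging $H$ and $L$ produces levels $b'_j$ that satisfy (15) for $d'$ and (16) for $S^c$.

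*Step 4: counting levels.* Merge the levels $b_j$ and $b_j'$ with $j\ge1$ into one list $z_1\le z_2\le\cdots$, keeping repetitions, and put $z_0:=b_0$. Let $z_t$ be the last entry that does not exceed $k_0$. Two entries follow it, one from each menu.

For $0\le i\le t$, consider the first level strictly above $z_i$ in each menu. These are two different entries after position $i$. Applying (15) and (10) at $k=z_i$ gives
$$z_{i+1}+z_{i+2}\le2(1+\varepsilon')z_i,\qquad\text{where }\varepsilon':=\varepsilon+3\varepsilon^2.$$
In particular, $z_1\le(1+\varepsilon')z_0$. Subtracting $2z_i$ and summing over $i$ yields
$$2\varepsilon'\sum_{i=0}^tz_i\ge2z_{t+1}+z_{t+2}-2z_0-z_1\ge(3-C\varepsilon)k_0.$$
Together with (16) for both sides, this gives $|W|\ge(\frac32-C\sqrt\varepsilon)k_0/\varepsilon$.

*Step 5: symmetric systems.* Here $P_k(w)=Q_k(\bar w)$. Let
$$S_0:=\{w:a(w)=h,\ a(\bar w)=l\}.$$
This set is disjoint from its mirror image, so $|W|\ge2|S_0|$. If $e$ is the error rate at $r^{-k}$, then
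$$Q_k(S_0)\le\min\{Q_k(S),P_k(S^c)\}\le e,\qquad P_k(S_0^c)\le P_k(S^c)+Q_k(S)=2e.$$
Steps 1–3 therefore apply with $S_0$ in place of $S$. The upper bound on $d$ in (14) now follows from the stronger bound $d(k)\le(1+\varepsilon+o(1))k$.

By (15) at $k=b_{j-1}$, we have $b_j-b_{j-1}\le\varepsilon'b_{j-1}$. Summing gives $\varepsilon'\sum_{j=1}^Jb_j\ge k_0-b_0$. By (16), $|W|\ge2|S_0|\ge(2-C\sqrt\varepsilon)k_0/\varepsilon$. □
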